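# Grounded Laplacians of Directed Signed Networks with Prescribed Weight Ranks: An Exact Cut Criterion and Applications to Non-Trivial Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of a matrix weight is the number of scalar measurements carried by its edge. Consider a fixed directed network of $N$ agents in $\mathbb R^d$, with prescribed edge signs and prescribed ranks for all edge and grounding weights. We prove that the weights can be chosen to make the grounded Laplacian positive stable if and only if every signed cut has total rank at least $d$. More generally, a cut deficiency $\nu$ equals the least possible nullity, and some choice of weights makes the other $Nd-\nu$ eigenvalues positive and distinct. The same number is the least total grounding rank that must be added for stability, and it is computable in time polynomial in $N$ and $d$. For every $d\ge2$ we give an ungrounded network that can be stabilized, but only by non-commuting weights. As an application, we characterize the signs and ranks that permit non-trivial consensus (NTC) in two settings: under the controller of Niu et al., and when the external signal is the target itself and the target is an eigenvector of every weight. In the second setting, one informed agent with a rank-one link can suffice.

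**Highlights**

- Signed cuts decide whether stabilizing weights of given signs and ranks exist.
- If some choice of weights is nonsingular, then some choice is positive stable.
- The least additional grounding rank is computable in polynomial time.
- Antagonism can make non-commuting weights necessary.
- With weights adapted to the target, NTC can need only one informed agent.

## 1. Introduction

A network follows an external reference from all initial states only if its grounded Laplacian $L_B$ is positive stable. For scalar weights, positive stability is decided by the graph alone, through reachability and the structural balance notion used by Altafini [2].

Matrix weights add a second kind of combinatorial data. An edge of rank $r$ passes only $r$ linear measurements of a $d$-dimensional relative state. For undirected networks with given weights, singular edges have been treated through positive spanning trees [3], balancing sets [4] and subspace constraints along paths [5]. Directed networks are harder, because the loss of symmetry can destroy convergence [6]. Sufficient conditions based on matrix phases appear in [7].

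Niu, Mao, Liao, Wu and Huang [1] study networks that are directed, signed and singularly weighted at once. They prove positive stability under degree inequalities, combined with either paths of definite edges or a kernel test. They then achieve non-trivial consensus (NTC) by informing every agent that receives a negative edge; see also [22]. Their path conditions use only edges of full rank. This raises a question that, to our knowledge, has not been asked: *how much rank must the edges carry, and where, for positive stability to be possible at all?*

Two cases follow from classical results. In an undirected network $L_B$ is semidefinite, so only its rank matters. The generic rank is then given by matroid union, as in the work of Tay [8] and Whiteley [9], and of Tanigawa [10] for gain graphs. In a directed network without negative edges, Edmonds' branching theorem [11] supplies one spanning tree for each coordinate. Neither argument covers directed signed networks. There a nonsingular $L_B$ may be unstable, and we show that a coordinatewise design need not exist.

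Related existence problems are difficult. For matrices with a prescribed zero pattern, Belabbas [12] gave separate necessary and sufficient conditions, and a tractable exact criterion remains open [13]. A standard tool is the Fisher–Fuller theorem on nested principal minors [14, 15]. Such minors are used for directed formations in [16], with gains of unrestricted sign; see [17] for recent work. Here the edge signs are prescribed, so the minors must all be *positive*. Proving that this can be arranged is the main step.

The contributions are the following.

1. We prove that stabilizing weights exist exactly when every signed cut has rank at least $d$. We also determine the least nullity and the least additional grounding rank for every pattern (Theorem 1, Corollary 1).
2. For each $d\ge2$ we exhibit an ungrounded pattern that admits stabilizing weights, although no commuting weights stabilize it and no weights satisfy the degree inequalities of [1] (Theorem 2).
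3. We characterize the patterns on which the NTC controller of [1] can succeed. We do the same for NTC with the target as external signal, among weights having the target as a common eigenvector (Theorems 3 and 4).

All results concern fixed topologies. The necessary conditions apply to every choice of weights in the stated class, while the sufficient conditions assert that suitable weights exist.

Sections 2 and 3 set up the model and the problem. Section 4 states the spectral results, and Section 5 applies them to NTC. Section 6 works out an example, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

Write $\underline N=\{1,\dots,N\}$, and let $\chi_i$ be the $i$th unit vector of $\mathbb R^N$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the sum of absolute values. For a positive or negative semidefinite symmetric matrix $S$, let $|S|$ be whichever of $\pm S$ is positive semidefinite. A matrix is *positive stable* if all its eigenvalues have positive real part.

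### 2.2. Matrix-Weighted Networks

The vertices are $v_1,\dots,v_N$. An edge from $v_j$ to $v_i$, $j\ne i$, has a sign $s_{ij}=\pm1$ and a nonzero symmetric weight $A_{ij}=s_{ij}|A_{ij}|\in\mathbb R^{d\times d}$. Absent edges have weight zero. Let $\varGamma_i$ and $\varOmega_i$ be the sets of indices $j$ that send, respectively, a positive and a negative edge to $v_i$.

Agent $i$ is linked to a constant external signal $x_0$ by a grounding weight $G_i\succeq0$, and is *informed* if $G_i\neq0$. The dynamics are

$$\dot x_i=\sum_{j}|A_{ij}|(s_{ij}x_j-x_i)+G_i(x_0-x_i),\qquad i\in\underline N. \tag{1}$$

The grounded Laplacian is defined by

$$(L_Bx)_i=\sum_j|A_{ij}|(x_i-s_{ij}x_j)+G_ix_i .$$

In the notation of [1], $G_i=\delta_i|B_i|$. The word *link* refers to either an edge or a grounding link.

## 3. Problem Statement

**Definition 1 (Rank Pattern).** A *rank pattern* $\mathcal R$ consists of integers $r_{ij},r_{i0}\in\{0,\dots,d\}$, with $r_{ii}=0$, and a sign $s_{ij}$ for each pair with $r_{ij}>0$. A *realization* is a choice of weights with these signs such that $\operatorname{rank}A_{ij}=r_{ij}$ and $\operatorname{rank}G_i=r_{i0}$.

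A pattern fixes who listens to whom, with which sign, and through how many measurements. It leaves the measured directions and the gains free. We ask which patterns have a positive stable realization, how much grounding the others lack, and which patterns permit NTC.

## 4. Positive Stability under Prescribed Ranks

### 4.1. First Result: An Exact Criterion via Signed Cuts

We use the following classical lemma.

**Lemma 1** ([14, 15]). *If all leading principal minors of a real square matrix $M$ are positive, then there is a positive diagonal matrix $\Lambda$ such that the eigenvalues of $\Lambda M$ are positive and distinct.*

**Definition 2 (Signed Cut).** A *signed set* is a nonzero vector $\xi\in\{0,1,-1\}^N$. Its support is denoted by $X(\xi)$. The *rank of its cut* is

$$\rho(\xi)=\sum_{i\in X(\xi)}\Big(r_{i0}+\sum_{j:\ \xi_i\ne s_{ij}\xi_j}r_{ij}\Big).$$

The *deficiency* of the pattern is

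$$\nu=\max\sum_{k=1}^t\big(d-\rho(\xi^k)\big), \tag{2}$$

where the maximum is over all $t\ge0$ and all signed sets $\xi^1,\dots,\xi^t$ with pairwise disjoint supports.

Thus $\xi$ divides a group of agents into two camps. Its cut contains the links that enter the group and the internal edges whose signs contradict the division.

**Theorem 1.** *For every rank pattern, every realization satisfies $\dim\ker L_B\ge\nu$. Some realization has $\dim\ker L_B=\nu$ and $Nd-\nu$ distinct positive eigenvalues. In particular, the following are equivalent:*

1. *some realization is positive stable;*
2. *some realization is nonsingular;*
3. *$\rho(\xi)\ge d$ for every signed set $\xi$.*

**Remark 1.** No weight is required to be definite. A unit of rank on a contradicting edge counts exactly as much as a unit of grounding rank, so antagonism can take the place of external information.

For the proof we split every link into rank-one parts, and we allow these parts to be averaged.

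**Definition 3 (Channel).** A *channel* $e$ has a head $h(e)\in\underline N$ and a vector $q_e\in\mathbb R^N$ with $\|q_e\|_1\le1$. Put $b_e=\chi_{h(e)}-q_e$. A channel with head in $X(\xi)$ is *satisfied* by $\xi$ if $b_e^\top\xi=0$, and *violated* otherwise. Channels with heads outside $X(\xi)$ are neither.

If $i=h(e)\in X(\xi)$, then $\xi_iq_e^\top\xi\le1$, with equality exactly when $e$ is satisfied. Hence

$$e\text{ is satisfied}\iff \|q_e\|_1=1\ \text{ and }\ \xi_j=\operatorname{sgn}(q_{ej})\,\xi_i\ \text{ whenever }q_{ej}\ne0. \tag{3}$$

In particular, the vectors $b_e$ of satisfied channels are supported in $X(\xi)$ and orthogonal to $\xi$. Therefore

$$\dim\operatorname{span}\{b_e: e\text{ is satisfied by }\xi\}\le|X(\xi)|-1. \tag{4}$$

Replace each edge by $r_{ij}$ channels with head $i$ and $q_e=s_{ij}\chi_j$. Replace each grounding link by $r_{i0}$ channels with head $i$ and $q_e=0$. Call the resulting set $E$. Then $\rho(\xi)$ counts the channels of $E$ violated by $\xi$. The realizations give exactly the matrices

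$$L(u)=\sum_{e\in E}(\chi_{h(e)}\otimes u_e)(b_e\otimes u_e)^\top, \tag{5}$$

where the vectors $u_e\in\mathbb R^d$ belonging to each link are linearly independent.

Given subspaces $W_1,\dots,W_N\subseteq\mathbb R^d$ with orthogonal projections $\Pi_i$, define

$$\mathcal W=\bigoplus_iW_i,\qquad T_ex=x_{h(e)}-\Pi_{h(e)}\sum_jq_{ej}x_j\quad(x\in\mathcal W).$$

The next lemma is a maximum principle.

**Lemma 2.** *For any finite set $K$ of channels, there are signed sets $\xi^1,\dots,\xi^t$, $t\ge0$, that have disjoint supports, violate no channel of $K$, and satisfy*

$$\dim\{x\in\mathcal W:T_ex=0\text{ for all }e\in K\}\le\sum_{k=1}^t\dim\bigcap_{i\in X(\xi^k)}W_i .$$

*Proof:* See Appendix A. ∎

For a finite set $F$ of channels, let $n_i$ be the number with head $i$, and let $\rho_F(\xi)$ be the number violated by $\xi$. Call $F$ *sparse* if all $n_i\le d$ and every signed set $\xi$ satisfies at most $d(|X(\xi)|-1)$ channels of $F$. Subsets of sparse sets are sparse.

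**Lemma 3.** *The largest size of a sparse subset of $E$ is $Nd-\nu$.*

*Proof:* See Appendix B. ∎

Now suppose that $\dim W_i=n_i$ for all $i$. Fix orthonormal coordinates in each $W_i$, and list the channels of $F$ in order of their heads. For variable vectors $u_e\in W_{h(e)}$, define:

- $D(u)$, the determinant of the $|F|$ linear forms $x\mapsto u_e^\top T_ex$ on $\mathcal W$;
- $\Delta_i(u)$, the determinant of the $n_i$ vectors with head $i$, with $\Delta_i=1$ if $n_i=0$;
- $\Delta(u)=\prod_i\Delta_i(u)$.

**Lemma 4.** *Suppose that*

$$\rho_F(\xi)\ge\dim\bigcap_{i\in X(\xi)}W_i\quad\text{for every signed set }\xi. \tag{6}$$

*Then (a) $D$ is not the zero polynomial, and (b) if $D=g\Delta$ for a constant $g$, then $g>0$.*

*Proof:* See Appendix C. ∎

**Lemma 5.** *If $F$ is sparse, there are vectors $u_e\in\mathbb R^d$ and an ordering of $F$ for which all leading principal minors of*

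$$M_F(u)=\big[\,b_{e,h(f)}\,u_e^\top u_f\,\big]_{e,f\in F}$$

*are positive.*

*Proof:* See Appendix D. ∎

**Remark 2.** Lemma 5 rests on a dichotomy. Either $\det M_F$ changes sign when two measured directions at some vertex pass through each other, or $D$ factors as in Lemma 4(b) and the sign is forced to be positive. Factorizations of this kind of determinant were studied for bar-and-body frameworks by White and Whiteley [18].

*Proof of Theorem 1:* See Appendix E. ∎

**Corollary 1.** *The least total increase of the ranks $r_{i0}$ that makes a positive stable realization possible is $\nu$. This number and an optimal placement of the added ranks can be computed in time polynomial in $N$ and $d$.*

*Proof:* See Appendix E. ∎

### 4.2. Second Result: The Need for Non-Commuting Weights

Without negative edges, condition 3 of Theorem 1 says that at least $d$ channels enter every nonempty set of agents. By Edmonds' theorem [11], there are then $d$ channel-disjoint spanning trees directed away from the external signal. Assigning one coordinate to each tree leads to stabilizing diagonal weights. This approach fails for signed networks.

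For $d\ge2$, let $\mathcal C_d$ be the ungrounded pattern with *hubs* $v_1,\dots,v_{d+1}$ and *relays* $v_1',\dots,v_{d+1}'$. For each $k$ modulo $d+1$, it has the following edges.

| Edge | Sign | Rank |
|---|---|---|
| $v_{k-1}\to v_k$ | $+$ | $d-1$ |
| $v_{k-1}\to v_k'$ | $+$ | $d$ |
| $v_k'\to v_k$ | $-$ | $1$ |

Both stability criteria of [1] require positive numbers $p_i$ such that

$$R_i(p)=p_iG_i+\tfrac12\Big(p_i\sum_j|A_{ij}|-\sum_jp_j|A_{ji}|\Big)\succeq0\quad\text{for all }i. \tag{7}$$

**Theorem 2.** *For every $d\ge2$, the pattern $\mathcal C_d$ has a positive stable realization. Every realization with pairwise commuting weights is singular, and no realization satisfies (7).*

*Proof:* See Appendix F. ∎

**Remark 3.** This resembles network coding [19], where a cut bound can be attained by mixing signals even when routing them separately fails.

**Comparison with [1].** The criteria of [1] certify given weights, and the second also gives a convergence rate. Theorem 1 identifies all patterns for which any stability criterion could succeed. Theorem 2 shows that these include patterns that (7) cannot reach with any weights. Theorem 1 gives no rate relative to the size of the weights, since Lemma 1 may use widely separated gains.

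## 5. Application: Non-Trivial Consensus with Low-Rank Links

### 5.1. Problem Formulation

**Definition 4 (NTC).** System (1) achieves *NTC at* $\theta\ne0$ if $x_i(t)\to\theta$ for every $i$ and every initial state.

This holds if and only if $L_B$ is positive stable and $\mathbf 1_N\otimes\theta$ is an equilibrium. The latter means

$$2\sum_{j\in\varOmega_i}|A_{ij}|\theta=G_i(x_0-\theta),\qquad i\in\underline N. \tag{8}$$

### 5.2. Compensated Antagonism

For a gain $\delta>0$, the controller of [1] meets (8) by taking

$$G_i=\delta\sum_{j\in\varOmega_i}|A_{ij}|,\qquad x_0=(1+2/\delta)\,\theta. \tag{9}$$

**Theorem 3.** *Fix the edge signs, the edge ranks and any $\delta>0$. There are edge weights for which (9) achieves NTC at every $\theta\ne0$ if and only if*

$$\sum_{i\in X}\Big(\sum_{j\in\varOmega_i}r_{ij}+\sum_{j\in\varGamma_i\setminus X}r_{ij}\Big)\ge d\quad\text{for every nonempty }X\subseteq\underline N. \tag{10}$$

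*Proof:* See Appendix G. ∎

### 5.3. Uncompensated Antagonism

A singular negative weight can annihilate the target, and then it needs no compensation. Call a realization *$\theta$-aligned* if $\theta$ is an eigenvector of every $A_{ij}$ and every $G_i$.

A *cooperative tree* $\mathcal T$ is a spanning tree directed away from the external signal and made of grounding links and positive edges. Let $\mathcal R-\mathcal T$ be the pattern obtained by lowering the rank of each link of $\mathcal T$ by one.

**Theorem 4.** *Let $d\ge2$ and $x_0=\theta\neq0$. A pattern $\mathcal R$ has a $\theta$-aligned realization achieving NTC at $\theta$ if and only if:*

1. *every negative edge has rank at most $d-1$;*
2. *for some cooperative tree $\mathcal T$, every signed cut of $\mathcal R-\mathcal T$ has rank at least $d-1$.*

*Proof:* See Appendix G. ∎

**Remark 4.** Unlike (9), this design allows uninformed agents to receive negative edges. In exchange, the weights depend on the direction of $\theta$.

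## 6. Illustrative Example

### 6.1. Stabilizing Weights for $\mathcal C_2$

Give the edges $v_{k-1}\to v_k$, $v_{k-1}\to v_k'$ and $v_k'\to v_k$ the weights $a_ka_k^\top$, $I_2$ and $-c_kc_k^\top$, where

$$a_1=a_3=\binom10,\quad c_1=\binom01,\quad a_2=\tfrac1{\sqrt2}\binom11,\quad c_2=\tfrac1{\sqrt2}\binom1{-1},\quad c_3=\binom{-\varepsilon}1 .$$

Each matrix $a_ka_k^\top+c_kc_k^\top$ has determinant one. Put $Q_k=(a_ka_k^\top+c_kc_k^\top)^{-1}(a_ka_k^\top-c_kc_k^\top)$. Eliminating the relays gives

$$Q_3Q_2Q_1=\begin{bmatrix}0&-1\\-1&-2\varepsilon\end{bmatrix},\qquad \det L_B=\det(I-Q_3Q_2Q_1)=2\varepsilon .$$

At $\varepsilon=0$, put $z=1/(1-\lambda)$ and $H_k=z(a_ka_k^\top-zc_kc_k^\top)$. The same elimination gives

$$z^{12}\det(L_B-\lambda I)=\det(I-H_3H_2H_1)=1-\tfrac12z^3(1-z)(1+z^2)-z^9 .$$

The derivative of the right side at $z=1$ is $-8$, so $\lambda=0$ is a simple eigenvalue. Every other $\lambda$ with $\operatorname{Re}\lambda\le0$ has $\|H_k\|=|z|<1$, so it is not an eigenvalue.

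Thus eleven eigenvalues lie in the open right half-plane, and they stay there for small $\varepsilon$. The twelfth is real and has the sign of $\det L_B$. Hence $L_B$ is positive stable for small $\varepsilon>0$. For small $\varepsilon<0$ it is nonsingular but has a negative eigenvalue.

### 6.2. NTC with One Rank-One Grounding Link

Take a small $\varepsilon>0$, place these weights in the first two coordinates of $\mathbb R^3$, and let $x_0=\theta=(0,0,1)^\top$. Add $\theta\theta^\top$ to the edges $v_1\to v_2$ and $v_2\to v_3$, and to the three edges entering relays. Ground only $v_1$, with $G_1=\theta\theta^\top$.

The third coordinates follow a cooperative tree and converge to $1$. The other coordinates converge to $0$ by Section 6.1. All six agents therefore reach $\theta$, although $v_2$ and $v_3$ receive negative edges and are uninformed.

## 7. Conclusion

For fixed directed signed networks, signed cuts decide exactly whether weights of prescribed ranks can make the grounded Laplacian positive stable. They also give the least nullity and the least additional grounding rank, and they lead to exact existence criteria for two NTC designs. Two questions remain open here: the best convergence rate attainable with bounded weights, and the analogue of Theorem 4 for realizations that are not $\theta$-aligned.

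## Appendix A. Proof of Lemma 2

Call a signed set *clean* if it violates no channel of $K$. Call $Z\subseteq\underline N$ *closed* if it contains the support of $q_e$ whenever $e\in K$ and $h(e)\in Z$. Intersections of closed sets are closed. By (3), a clean signed set has closed support, and its restriction to any nonempty closed subset of that support is clean.

It follows that the inclusion-minimal supports $X_1,\dots,X_t$ of clean signed sets are pairwise disjoint. Choose a clean $\xi^k$ with support $X_k$. If $\xi'$ is another, then $\{i\in X_k:\xi_i'=\xi_i^k\}$ is closed by (3). Minimality gives $\xi'=\pm\xi^k$.

Let $T_ex=0$ for all $e\in K$, and let $Z$ be a closed set on which $x$ is not identically zero. Let $y$ be a longest vector among the $x_i$, $i\in Z$. Set $\xi_i=\pm1$ if $i\in Z$ and $x_i=\pm y$, and set $\xi_i=0$ otherwise. For $e\in K$ with $i=h(e)\in X(\xi)$,

$$\|y\|^2=x_i^\top x_i=\sum_jq_{ej}\,x_i^\top x_j\le\|q_e\|_1\|y\|^2\le\|y\|^2 .$$

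Equality forces $\|q_e\|_1=1$ and $x_j=\operatorname{sgn}(q_{ej})x_i$ whenever $q_{ej}\ne0$. So $\xi$ is clean.

Taking $Z=X_k$ shows that $x_i=\xi_i^ky_k$ on $X_k$ for some $y_k\in\bigcap_{i\in X_k}W_i$, possibly zero. Taking $Z=\underline N$ shows that a nonzero solution $x$ is nonzero on some $X_k$. Hence the linear map $x\mapsto(y_1,\dots,y_t)$ is injective, which proves the bound.

## Appendix B. Proof of Lemma 3

A sparse subset of $E$ has at most $d(|X(\xi)|-1)+\rho(\xi)$ channels with heads in $X(\xi)$, and at most $d$ at any other vertex. Applying this to a family attaining (2) bounds its size by $Nd-\nu$.

For the converse, consider two matroids on $E$, with rank functions $\varphi_1$ and $\varphi_2$. In the first, a set is independent if it has at most $d$ channels at each head. In the second, a set is independent if it splits into $d$ parts, each with linearly independent vectors $b_e$. By (4), every common independent set is sparse.

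Write $\operatorname{rk}K=\dim\operatorname{span}\{b_e:e\in K\}$. The matroid union theorem [20, Ch. 42] states that

$$\varphi_2(H)=\min_{K\subseteq H}\big(|H\setminus K|+d\operatorname{rk}K\big).$$

The matroid intersection theorem [20, Ch. 41] gives a common independent set $F$ and a set $H\subseteq E$ with $|F|=\varphi_1(E\setminus H)+\varphi_2(H)$. For a minimizing $K\subseteq H$, it follows that

$$|F|\ge\varphi_1(E\setminus K)+d\operatorname{rk}K .$$

Let $Z$ consist of the vertices that are heads of fewer than $d$ channels of $E\setminus K$. Then

$$\varphi_1(E\setminus K)=d(N-|Z|)+|\{e\in E\setminus K:h(e)\in Z\}| .$$

Apply Lemma 2 in dimension one, with $W_i=\mathbb R$ for $i\in Z$ and $W_i=0$ otherwise. The solution space has dimension at least $|Z|-\operatorname{rk}K$. So there are $t\ge|Z|-\operatorname{rk}K$ signed sets $\xi^k$ with disjoint supports inside $Z$ that violate no channel of $K$. Every channel they violate lies in $E\setminus K$ and has its head in $Z$. Therefore

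$$|F|\ge d(N-|Z|)+\sum_{k=1}^t\rho(\xi^k)+d(|Z|-t)\ge Nd-\nu .$$

## Appendix C. Proof of Lemma 4

**(a)** Let $V_e=\{u^\top T_e:u\in W_{h(e)}\}$, a subspace of the dual of $\mathcal W$. By Rado's theorem [21], the $V_e$ have linearly independent representatives if $\dim\sum_{e\in K}V_e\ge|K|$ for every $K\subseteq F$.

Since $\dim\mathcal W=|F|$, Lemma 2 and (6) give

$$\dim\sum_{e\in K}V_e\ge|F|-\sum_k\rho_F(\xi^k)\ge|F|-|F\setminus K|=|K| .$$

The second inequality holds because the $\xi^k$ have disjoint supports and violate no channel of $K$. Hence $D\not\equiv0$.

**(b)** By (a), $g\ne0$. We make the channels at each vertex equal without changing the sign of $g$. Fix a vertex $i$ with $n=n_i\ge2$. In Steps 1–3, the letters $e$ and $f$ denote channels with head $i$.

*Step 1: proportionality.* At every other vertex $j$, fix the vectors to form a basis of $W_j$. Since $D=g\Delta$, the corresponding $|F|-n$ linear forms are independent. Their common kernel $Y$ has dimension $n$. For any $n$ further forms, the full determinant is a fixed nonzero multiple of the determinant of their restrictions to $Y$.

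Define $S_e:W_i\to Y^*$ by $S_ew=(w^\top T_e)|_Y$. Then $(S_eu_e)_e$ is a basis of $Y^*$ exactly when $(u_e)_e$ is a basis of $W_i$. Every nonzero vector extends to a basis, so every $S_e$ is invertible.

Now take $u_e=u_f=w$ with $e\ne f$. The other $n-2$ images can be chosen arbitrarily, yet they never complete $S_ew$ and $S_fw$ to a basis. So these two vectors are parallel for every $w$, and

$$S_f=\mu_{ef}S_e,\qquad \mu_{ef}\mu_{fe}=1,\qquad \mu_{ee}=1$$

for some real numbers $\mu_{ef}$.

*Step 2: the $\mu_{ef}$ do not depend on the fixed bases.* Let $D_{ef}$ be the polynomial obtained from $D$ by replacing the row $u_e^\top T_e$ with $u_e^\top T_f$. Step 1 gives $D_{ef}=\mu_{ef}D$ whenever the vectors at the other vertices are bases. Hence

$$D_{ef}D_{fe}=g^2\prod_j\Delta_j^2$$

on a dense set, and thus identically.

The nonconstant $\Delta_j$ are irreducible polynomials in disjoint sets of variables. By unique factorization, $D_{ef}$ is a constant times a product of their powers. Each exponent is one, because $D_{ef}$ is linear in every vector. So $D_{ef}$ is a constant multiple of $\Delta$, and $\mu_{ef}$ is constant.

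*Step 3: averaging.* Let $\bar q_i$ be the mean of the $q_e$ at $i$. For $0\le\tau\le1$, replace each $q_e$ by $(1-\tau)q_e+\tau\bar q_i$. These are again channels. By Steps 1 and 2, the new determinant is $g(\tau)\Delta$, where

$$g(\tau)=g\prod_e\Big(1-\tau+\frac\tau n\sum_f\mu_{ef}\Big).$$

If $\xi$ violates $e$, then $\xi_iq_e^\top\xi<1$, while $\xi_iq_f^\top\xi\le1$ for all $f$. The new vector of $e$ is a convex combination that gives $q_e$ positive weight, so $e$ remains violated. Thus (6) persists. By (a), $g(\tau)\ne0$ on $[0,1]$, so $g(1)$ has the sign of $g$.

*Step 4: the sign.* Repeat Steps 1–3 at each vertex with at least two channels. At the end, all channels with head $i$ share one vector $\bar q_i$; put $\bar q_i=0$ if $n_i=0$. The determinant is now $\det(I-Q)\,\Delta$, where

$$(Qx)_i=\Pi_i\sum_j\bar q_{ij}x_j,\qquad x\in\mathcal W.$$

The map $Q$ does not increase $\max_i\|x_i\|$. Hence $\det(I-\tau Q)\ne0$ for $0\le\tau<1$, and so $\det(I-Q)\ge0$. This number is nonzero and has the sign of $g$. Therefore $g>0$.

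## Appendix D. Proof of Lemma 5

We use induction on $|F|$, the empty case being trivial. For each $e\in F$, the induction hypothesis gives an ordering of $F\setminus\{e\}$ and a nonempty open set $\mathcal O_e$ of vector families on which its leading minors are positive. It suffices to find $e$ and $u$ with

$$(u_f)_{f\ne e}\in\mathcal O_e\quad\text{and}\quad\det M_F(u)>0,$$

since $e$ can then be placed last.

For two vector families $u$ and $w$, put

$$m(u,w)=\det\big[b_{e,h(f)}\,u_e^\top w_f\big]_{e,f\in F}.$$

This is linear in each vector and vanishes when two vectors of $w$ with the same head coincide. Also $\det M_F(u)=m(u,u)$.

Write $u[e\leftarrow z]$ for $u$ with $u_e$ replaced by $z$. For distinct $e,f$ with the same head, define

$$\beta_{ef}=m\big(u[e\leftarrow u_f],\,u[e\leftarrow z]\big),$$

a polynomial in $z$ and the vectors other than $u_e$. Subtracting column $f$ from column $e$ gives

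$$\det M_F\big(u[e\leftarrow u_f+\tau z]\big)=\tau\beta_{ef}+O(\tau^2). \tag{11}$$

*Case 1: some $\beta_{ef}$ is a nonzero polynomial.* It is then nonzero at a point of $\mathcal O_e\times\mathbb R^d$. A small $\tau$ of the appropriate sign makes (11) positive.

*Case 2: all $\beta_{ef}$ vanish identically, or no two channels share a head.* Fix any $e_0\in F$. Choose a family $u^0$ whose restriction to $F\setminus\{e_0\}$ lies in $\mathcal O_{e_0}$, and whose spans $W_i=\operatorname{span}\{u_e^0:h(e)=i\}$ are in general position. This means that $\dim W_i=n_i$ and

$$\dim\bigcap_{i\in X}W_i=\max\Big\{0,\ d-\sum_{i\in X}(d-n_i)\Big\}\quad\text{for all nonempty }X\subseteq\underline N.$$

Such families are dense, so the choice is possible. For $X=X(\xi)$, sparsity gives

$$\rho_F(\xi)\ge\sum_{i\in X}n_i-d(|X|-1)=d-\sum_{i\in X}(d-n_i).$$

Thus (6) holds.

Restrict all vectors to these subspaces. The entry $b_{e,h(f)}u_e^\top w_f$ is the value of the form $u_e^\top T_e$ at $\chi_{h(f)}\otimes w_f$. Hence $m(u,w)=D(u)\Delta(w)$, and

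$$0=\beta_{ef}=D\big(u[e\leftarrow u_f]\big)\,\Delta\big(u[e\leftarrow z]\big).$$

The second factor is a nonzero polynomial. So $D$ vanishes whenever two vectors with the same head coincide.

Thus $D$ is multilinear and alternating in the $n_i$ vectors of each $n_i$-dimensional space $W_i$. It follows that $D=g\Delta$ for a constant $g$. Lemma 4(b) gives $g>0$, and therefore $\det M_F(u^0)=g\,\Delta(u^0)^2>0$.

## Appendix E. Proofs of Theorem 1 and Corollary 1

The proof of Theorem 1, like that of Lemma 3, does not use the particular vectors $q_e$. It applies whenever $E$ is divided into links of at most $d$ identical channels and $\rho$ counts violated channels.

*Lower bound on the nullity.* The rows of (5) belonging to vertices of $X(\xi)$ are combinations of the vectors $(b_e\otimes u_e)^\top$ with $h(e)\in X(\xi)$. By (4), they span at most $d(|X(\xi)|-1)+\rho(\xi)$ dimensions. Applying this to a family attaining (2) gives

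$$\operatorname{rank}L(u)\le Nd-\nu\quad\text{for every }u. \tag{12}$$

*Attainment.* By Lemma 3, choose a sparse $F\subseteq E$ of size $Nd-\nu$. Choose its vectors by Lemma 5, and take $\Lambda=\operatorname{diag}(\lambda_e)$ from Lemma 1. Replacing $u_e$ by $\sqrt{\lambda_e}\,u_e$ changes $M_F$ into $\Lambda^{1/2}M_F\Lambda^{1/2}$, whose eigenvalues are positive and distinct. Set $u_e=0$ outside $F$.

Let $U$ have columns $\chi_{h(e)}\otimes u_e$ and let $C$ have rows $(b_e\otimes u_e)^\top$, for $e\in F$. Then $L(u)=UC$ and $M_F(u)=CU$. These products have the same nonzero eigenvalues with multiplicity, so $L(u)$ has $Nd-\nu$ simple positive eigenvalues.

An arbitrarily small perturbation of $u$ makes the vectors of every link independent, and so gives a realization. Simple positive eigenvalues of a real matrix remain simple and positive under small real perturbations. By (12), the nullity of this realization is exactly $\nu$.

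The equivalence of statements 1–3 follows, because statement 3 says that $\nu=0$.

*Corollary 1.* Adding total grounding rank $a$ increases $\sum_k\rho(\xi^k)$ in (2) by at most $a$. Hence $a\ge\nu$ is necessary.

Conversely, take a largest sparse $F\subseteq E$ and add $d-n_i$ new grounding channels at each vertex $i$, making $\nu$ in total. Grounding channels are never satisfied, so the enlarged set is sparse. It has $d|X(\xi)|$ channels with heads in $X(\xi)$, so at least $d$ are violated. Theorem 1 now applies.

The new grounding ranks do not exceed $d$. Indeed, if $n_i<d$, maximality forces $F$ to contain all original grounding channels at $i$, so $r_{i0}\le n_i$.

Finally, $|E|\le N^2d$, and the set $F$ of Appendix B is found by the polynomial-time matroid union and intersection algorithms [20].

## Appendix F. Proof of Theorem 2

*Cuts.* Let $\xi$ be a signed set. If it violates an edge entering a relay, then $\rho(\xi)\ge d$. Otherwise every relay $v_k'$ in its support has the value of $v_{k-1}$, so the support contains a hub.

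If some hub is missing, choose $k$ with $v_k$ in the support and $v_{k-1}$ outside it. Then $v_k'$ is also outside. Both edges entering $v_k$ are violated, and their total rank is $d$.

If all hubs are present, the two edges entering a hub $v_k$ cannot both be satisfied. Otherwise the value at $v_k$ would equal both the value at $v_{k-1}$ and its negative. So $\rho(\xi)\ge d+1$. Theorem 1 now gives a positive stable realization.

*Commuting weights.* Diagonalize all weights in one orthonormal basis. Then $L_B$ splits into $d$ scalar signed Laplacians. Suppose that all of them are nonsingular. None has a zero row, and the ranks entering each vertex sum to $d$. Hence every vertex has exactly one incoming edge in each scalar graph.

Each scalar graph therefore has a single directed cycle, which passes through all hubs and contains all negative edges of that graph. If their number were even, propagating signs along the edges would give a kernel vector with entries $\pm1$. So each of the $d$ scalar graphs has an odd number of negative edges. These numbers sum to $d+1$, which has the wrong parity.

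*Degree inequalities.* Without grounding, $\sum_iR_i(p)=0$, so (7) forces every $R_i(p)=0$. At a relay this equates a matrix of rank $d$ with one of rank one, which is impossible.

## Appendix G. Proofs of Theorems 3 and 4

*Theorem 3.* Design (9) satisfies (8) for every $\theta$, so only positive stability is at issue. A negative edge, together with its share of $G_i$, contributes

$$(1+\delta)|A_{ij}|\Big(x_i+\frac{x_j}{1+\delta}\Big)$$

to $(L_Bx)_i$. It is therefore a link of $r_{ij}$ channels with $q_e=-\chi_j/(1+\delta)$. By (3), these channels are never satisfied.

Among signed sets with support $X$, the indicator of $X$ consequently violates the fewest channels. Their number is the left side of (10). The form of Theorem 1 proved in Appendix E completes the proof.

*Theorem 4, necessity.* With $x_0=\theta$, multiplying (8) by $\theta^\top$ shows that $A_{ij}\theta=0$ on every negative edge. This gives condition 1.

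Alignment splits $L_B$ into a scalar grounded Laplacian $L^\theta$ along $\theta$ and a grounded Laplacian $L^\perp$ on $\theta^\perp$. Both are nonsingular, and $L^\theta$ has no negative edges.

In the graph of $L^\theta$, every vertex is reachable from the external signal. Otherwise the indicator of the unreachable vertices would have a cut of rank zero, contrary to Theorem 1 in dimension one. So this graph contains a cooperative tree $\mathcal T$. Each link of $\mathcal T$ loses one unit of rank on restriction to $\theta^\perp$. The ranks in $L^\perp$ are therefore at most those of $\mathcal R-\mathcal T$, and Theorem 1 gives condition 2.

*Theorem 4, sufficiency.* In $\mathcal R-\mathcal T$, lower every remaining rank equal to $d$ to $d-1$. Every signed cut still has rank at least $d-1$. By Theorem 1, this pattern has a positive stable realization on $\theta^\perp$.

Extend its weights by zero along $\theta$. Then add $\theta\theta^\top$ to each link of $\mathcal T$ and to each other link of rank $d$ in $\mathcal R$. None of these links is negative, so the result is a $\theta$-aligned realization of $\mathcal R$. Its negative weights annihilate $\theta$, so (8) holds.

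Along $\theta$ we obtain a cooperative scalar grounded Laplacian in which every vertex is reachable from the external signal. It is nonsingular by weakly chained diagonal dominance, and hence positive stable by Gershgorin's theorem. Thus $L_B$ is positive stable, and NTC at $\theta$ is achieved.

## References

[1] T. Niu, B. Mao, H. Liao, X. Wu, T. Huang, Grounded Laplacians of directed signed matrix-weighted networks: spectral properties and applications to non-trivial consensus, arXiv:2602.11822 (2026).

[2] C. Altafini, Consensus problems on networks with antagonistic interactions, IEEE Trans. Automat. Control 58 (2013) 935–946.

[3] M. H. Trinh, H.-S. Ahn, Theory and applications of matrix-weighted consensus, arXiv:1703.00129 (2017).

[4] C. Wang, L. Pan, H. Shao, D. Li, Y. Xi, Characterizing bipartite consensus on signed matrix-weighted networks via balancing set, arXiv:2011.14105.

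[5] L. Pan, Y. Chen, X. Gong, H. Shao, Subspace consensus, arXiv:2607.06970 (2026).

[6] S. E. Tuna, Synchronization under matrix-weighted Laplacian, Automatica 73 (2016) 76–81.

[7] N. Kastendiek, J. Niehues, F. Hellmann, A unified theory of edge weights: stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios, arXiv:2604.18017 (2026).

[8] T.-S. Tay, Rigidity of multi-graphs I: linking rigid bodies in $n$-space, J. Combin. Theory Ser. B 36 (1984) 95–112.

[9] W. Whiteley, The union of matroids and the rigidity of frameworks, SIAM J. Discrete Math. 1 (1988) 237–255.

[10] S. Tanigawa, Matroids of gain graphs in applied discrete geometry, arXiv:1207.3601.

[11] J. Edmonds, Edge-disjoint branchings, in: Combinatorial Algorithms, Algorithmics Press, 1973, pp. 91–96.

[12] M.-A. Belabbas, Sparse stable matrices, arXiv:1304.3478 (2013).

[13] D. Poças, G. Ramos, S. Pequito, Graphical stability conditions for sparse matrix spaces: a two-sided gap, arXiv:2611.36120 (2026).

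[14] M. E. Fisher, A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417–425.

[15] C. S. Ballantine, Stabilization by a diagonal matrix, Proc. Amer. Math. Soc. 25 (1970) 728–734.

[16] C. Yu, B. D. O. Anderson, S. Dasgupta, B. Fidan, Control of minimally persistent formations in the plane, SIAM J. Control Optim. 48 (2009) 206–233.

[17] L. Theran, D. Zelazo, S. Dewar, B. Schulze, Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing, arXiv:2609.13423 (2026).

[18] N. White, W. Whiteley, The algebraic geometry of motions of bar-and-body frameworks, SIAM J. Algebraic Discrete Methods 8 (1987) 1–32.

[19] R. Ahlswede, N. Cai, S.-Y. R. Li, R. W. Yeung, Network information flow, IEEE Trans. Inform. Theory 46 (2000) 1204–1216.

[20] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

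[21] R. Rado, A theorem on independence relations, Quart. J. Math. 13 (1942) 83–89.

[22] T. Niu, X. Wu, Non-trivial consensus on directed signed matrix-weighted networks with compound measurement noises and time-varying topologies, arXiv:2603.13828 (2026).
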